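# Differentially Private Online Learning for Video Recommendation with Sparse Contexts in an Arbitrary Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—A social network describes each user by thousands of features, but the users who actually arrive occupy a small, unknown part of the context space. Without privacy, a recommender pays only for the intrinsic dimension of that part. Private recommenders built on partitions pay for the ambient dimension, or must be told where the users lie. We ask what it costs not to be told. Rewards are $\alpha$-Hölder, and the contexts are $s$-dimensional, $s\ge2$, at all scales above a resolution $h$. We give a jointly differentially private algorithm that works in every metric space and uses only distances between users. We also prove a lower bound for the max norm. The bounds match up to logarithms whenever a ball of radius $h$ holds at least about $1/\varepsilon$ of the $T$ users. The dimension-free minimax regret is then the regret with known support plus one new term, $T\,(h^2/(\varepsilon^2T))^{\alpha/(s+2)}$, capped at $T$. This term can exceed all the others by a power of $T$.

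**Index Terms**—Video recommendation, contextual bandits, joint differential privacy, intrinsic dimension, metric spaces, minimax regret.

## I. Introduction

Online social networks recommend videos on the basis of long context vectors. Zhou, Zhou, Wu and Jin [1] model this as a contextual bandit on $[0,1]^d$. They split the cube into smaller cubes as users arrive and add privacy noise in each cube. Their experiments have $d=13{,}900$. They stress that the contexts are sparse, and their *geometric* privacy model adds less noise where users are dense. Yet the exponent in their regret bound tends to one as $d$ grows. Without privacy this can be avoided, since regret need only depend on the dimension of the set of arriving contexts [2]. *Can a private recommender exploit sparsity in the same way, and how dense must a crowd of users be before it can be served?*

There are two challenges. The first is that cells are hard to draw. A grid fixed in advance may put every user in a different cell, while cells centered at users expose those users.

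The second appears when cells are abandoned and each user is served from their own neighborhood. The distances from one user to all later users then form a fingerprint, and every later recommendation reveals a little of it.

In this paper we measure the cost of this fingerprint. Define

$$\psi(T,h)=\max\Big\{T^{-\frac1{s+2\alpha}},\ \ (\varepsilon T)^{-\frac1{s+\alpha}},\ \ h,\ \ \Big(\frac{h^2}{\varepsilon^2T}\Big)^{\frac1{s+2}}\Big\}.\tag{1}$$

For $h\ge(\varepsilon T)^{-1/s}$, the best regret that can be guaranteed independently of $d$ is $T\min\{1,\psi(T,h)\}^\alpha$, up to logarithms. The first three terms of (1) occur even when the support is known. The fourth is the price of not knowing it. Our contributions are as follows.

- We propose a private algorithm with no partition. Each batch of users takes a noisy majority vote of similar users in the previous batch.
- We build correlated noise on an unknown subset of any metric space, using the users themselves as noise sources. Its levels grow geometrically with the spatial scale.
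- We prove that the fourth term is necessary for every jointly private algorithm in the max norm of sufficiently high dimension.
- We deduce that reaching average regret $h^\alpha$ takes about $h^{-2\alpha}+\varepsilon^{-2}$ users per ball of radius $h$. With known support, $h^{-2\alpha}+h^{-\alpha}\varepsilon^{-1}$ suffice.

Section II reviews related work and Section III collects background. Section IV states the model. Section V describes and analyzes the algorithm, and Section VI proves the lower bound. Section VII compares the rates and Section VIII concludes.

## II. Related Work

Nonprivate contextual bandits with Hölder rewards have regret of order $T^{(s+\alpha)/(s+2\alpha)}$ [2], [3]. Contextual zooming [2] adapts to the set of arriving contexts, and nearest-neighbor regression adapts to intrinsic dimension [4].

As for privacy, hiding a context from that user's own recommendation can force linear regret [5]. The standard notion is therefore joint differential privacy [6], [5]. Luu [7] recently determined the jointly private minimax regret for a known finite set of contexts, which also covers any partition fixed in advance. Consistent private classifiers are known for doubling spaces [8] and, in the local model, for more general metric spaces [9]. On the negative side, a partial concept class built from separated cliques in a graph is online learnable but not privately PAC learnable [10]. That result concerns learners who publish a hypothesis. Ours publishes none.

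The closest algorithms come from private prediction: private nearest neighbors [11], private online prediction [12] and everlasting prediction [13]. We take from [13] the idea that answered users become the next training set. Amplifying a small bias by repeated noisy majorities is familiar in distributed computing [14]. Gaussian process noise [15] and geometric noise levels [16], [1] are known when the geometry is public. That a secret Gaussian can hide a rank-one change of covariance goes back to [17]. Our guard is a form of propose-test-release [18], and our lower bound uses fingerprinting [19] in its score form [20]. To our knowledge, the noise construction on a private geometry, the fingerprint in the distance matrix and the resulting rate are new.

**Table I. Comparison with prior work**

| Work | Contexts | Private | Guarantee |
|---|---|---|---|
| [1] | $[0,1]^d$ | Yes | Regret exponent depends on $d$ |
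| [2] | Unknown subset of a metric space | No | Optimal regret in $s$ |
| [7] | Known finite set | Yes | Optimal regret |
| [8] | Known doubling space | Yes | Consistency |
| This work | Unknown subset of a metric space | Yes | Optimal regret in $s,h,\varepsilon$ for $h\ge(\varepsilon T)^{-1/s}$ |

## III. Backgrounds

### A. Differential Privacy

**Definition 1** (Closeness). *Laws $Q,Q'$ are $(\varepsilon,\delta)$-close if $Q(E)\le e^\varepsilon Q'(E)+\delta$ and $Q'(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$.*

Closeness survives post-processing and mixing, and its parameters add under products. Chaining an $(\varepsilon,\delta)$-close pair with an $(\varepsilon',\delta')$-close pair gives $(\varepsilon+\varepsilon',3\delta+3\delta')$ when $\varepsilon,\varepsilon'\le1$.

**Lemma 1.** *Let $\lambda\ge1$ and $\|b\|_2\le1$.*

*(a) $N(b,I)$ and $N(0,I)$ are $(2\sqrt\lambda\|b\|_2,\ e^{-\lambda/2})$-close.*

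*(b) $N(0,I+bb^\top)$ and $N(0,I)$ are $(\lambda\|b\|_2^2,\ 2e^{-\lambda/2})$-close.*

*Proof.* Let $g$ be standard normal. In (a), the log-likelihood ratio in either direction is distributed as $\|b\|_2g+\|b\|_2^2/2$. In (b), it is at most $\|b\|_2^2g^2/2$ in one direction and at most $\|b\|_2^2/2$ in the other. Now use $\mathbb P(g>\sqrt\lambda)\le e^{-\lambda/2}$. ∎

**Theorem 1** (AboveThreshold [21, Theorem 3.23]). *Suppose each of $q_1,\dots,q_T$ changes by at most one when one user's data change. Let $Z_0\sim\mathrm{Lap}(4/\varepsilon)$ and $Z_1,\dots,Z_T\sim\mathrm{Lap}(8/\varepsilon)$ be independent. For any fixed $\kappa$, the first $t$ with $q_t+Z_t\ge\kappa/2+Z_0$ is $(\varepsilon/2,0)$-differentially private.*

### B. Metric Spaces

A finite metric space of diameter at most one embeds isometrically in $([0,1]^d,\|\cdot\|_\infty)$ whenever $d$ is at least its size: map each point to its list of distances. We also need the following result.

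**Theorem 2** (Solecki [22]). *Every finite metric space $Y$ is a subspace of a finite metric space $Y^*$ such that every isometry between two subsets of $Y$ extends to an isometry of $Y^*$ onto itself.*

## IV. Problem Formulation

### A. System Model

A service vendor has $K$ videos. The context space $(\mathcal X,\rho)$ is a separable metric space of diameter at most one. User $t=1,\dots,T$ has a context $x_t\sim P$ and a reward vector $f_t\in[0,1]^K$. These pairs are i.i.d., with $\mathbb E[f_t(a)\mid x_t]=u_a(x_t)$. The vendor sees $x_t$, recommends $a_t$ and observes $f_t(a_t)$. The law $P$ is concentrated on a set $\mathcal S$, and we make three assumptions.

1) Similar users have similar rewards. For $x,x'\in\mathcal S$,
$$|u_a(x)-u_a(x')|\le L\rho(x,x')^\alpha.\tag{2}$$

2) The contexts are $s$-dimensional above a resolution $h\in[0,1]$. For closed balls,
$$r^s/c_0\le P(B(x,r))\le c_0r^s\qquad(x\in\mathcal S,\ h\le r\le1).\tag{3}$$
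This is a metric form of the strong density assumption [3]. Nothing is assumed below scale $h$, so the features may carry noise of size $h$ in all coordinates.

3) The vendor knows $T$, $h$ and the constants, but not $\mathcal S$, $P$ or $u$.

Throughout, $K\ge2$, $L\ge1$, $0<\alpha\le1$, $s\ge2$ and $c_0\ge2^{s+1}$ are fixed. The positive constants $c,C$ depend only on them and may change from line to line. We take $T\ge2$, $0<\varepsilon\le1$ and $0<\delta<1$.

### B. Performance Metric

**Definition 2** (Regret). *The gap of video $b$ is $\Delta_b(x)=\max_au_a(x)-u_b(x)$. The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}(x_t)$.*

### C. Adversary Model and Design Goals

The adversary knows the data of all users but one and sees all their recommendations.

**Definition 3** (Joint Differential Privacy [6], [5]). *An algorithm is $(\varepsilon,\delta)$-JDP if, for any two sequences $(x_t,f_t)_{t\le T}$ that differ only at user $i$, the two laws of $(a_t)_{t\ne i}$ are $(\varepsilon,\delta)$-close.*

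We have two goals.

- *Privacy guarantee:* Definition 3 holds on all inputs, whether or not they come from a law satisfying (2) and (3).
- *Performance guarantee:* under (2) and (3), the regret bound does not depend on $\mathcal X$.

## V. Differentially Private Online Learning Algorithm for Sparse Contexts

### A. Algorithm Description

We call the algorithm **P**rivate **I**terated **V**oting with **G**eometric noise (P-IVG). Put

$$J=\lceil\log_2T\rceil,\qquad\lambda=C_*\ln(2T/\delta),\qquad\kappa=\lambda/\varepsilon,\qquad\bar h_n=\max\{h,(\varepsilon n)^{-1/s}\}.$$

Here $C_*$ is a sufficiently large constant, and the constants $c,C$ in the proofs do not depend on it. In particular $J\le\lambda$. We first introduce some concepts.

- **Epochs and batches.** Epoch $j=1,2,\dots$ consists of $2J$ consecutive batches of $n=2^j$ users: *helper* batches $H_1,\dots,H_J$, then *voter* batches $V_1,\dots,V_J$. We write $V_{J+1}$ for the whole of epoch $j+1$. Every epoch that starts has $n\le T$, so $j\le J$.

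- **Scales.** In epoch $j$, let $r_1$ and $\ell$ be the least integer powers of two with $r_1\ge\lambda^2\bar h_n$ and $\ell\ge\lambda^3\psi(n,\bar h_n)$. Both are nonincreasing in $j$. Put $\omega_j=2L(J\ell)^\alpha$ and $\eta_j=(J-j)\omega_j$. The epoch is *working* if $\eta_j+3\omega_j\le1$, and *idle* otherwise.

- **Noise levels.** In a working epoch $\ell\le1$. Let $r_k=2^{k-1}r_1$ and define $m$ by $r_m=\ell$, so that $2\le m\le J$. For $1\le k\le m$ put
$$\nu=n\ell^s,\qquad\mu_k=\frac{nr_k^s}{4c_0},\qquad\tau_0=\frac\nu\lambda,\qquad\tau_k=\frac{\lambda^2\sqrt\nu}{\varepsilon}\cdot\frac{r_k}\ell.$$

- **Local averages.** Let $N_k(x)=\{z\in H_k:\rho(x,x_z)\le r_k\}$. For a vector $e$ indexed by $H_k$, define
$$(A_ke)(x)=\frac{\sum_{z\in N_k(x)}e(z)}{\max\{|N_k(x)|,\mu_k\}}.$$

**Algorithm 1** Geometric noise for a set $H_0$ of later users

1. For $k=0,\dots,m$, draw an independent standard Gaussian vector $g_k$ indexed by $H_k$.
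2. Set $e_m=\tau_mg_m$.
3. For $k=m,\dots,1$ and $z\in H_{k-1}$, set $e_{k-1}(z)=(A_ke_k)(x_z)+\tau_{k-1}g_{k-1}(z)$.
4. The noise of user $t\in H_0$ is $e_0(t)$. It can be computed when $t$ arrives.

The algorithm handles each user in three phases.

**Phase 1: Guard.** At time $t$, consider a user $z\le t$, a batch that has started, and a power of two $r\in[r_1,1]$. Here $n$ and $r_1$ belong to the epoch of that batch. Let $D$ count the members of the batch that have arrived and lie within distance $r$ of $x_z$. Call $z$ *$q$-typical* if, for all such batches and radii,
$$D\le2c_0nr^s+q,\qquad\text{and}\qquad D\ge\frac{nr^s}{2c_0}-q\ \text{ if the batch is complete.}$$
Let $q_t$ be the least integer $q\ge0$ such that at most $q$ users fail to be $q$-typical. The guard *fires* at the time given by Theorem 1.

**Phase 2: Recommendation and First Votes.** User $t$ receives a uniform video from an active set $\mathcal K_t$. Put $\hat u_a=|\mathcal K_t|f_t(a)\mathbf 1\{a_t=a\}$ for $a\in\mathcal K_t$, and $\hat u_a=-1$ otherwise. In a working epoch, a user $t\in V_1$ casts one vote for each ordered pair $a\ne b$:
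$$y_t^{ab}=\frac{\hat u_a-\hat u_b-\eta_j-2\omega_j}{K+2}\in[-1,1].\tag{4}$$

**Phase 3: Voting with Privacy Protection.** Let $w(x,x')=(1-\rho(x,x')/\ell)_+$. Round $p=1,\dots,J$ passes votes from $V_p$ to $V_{p+1}$:
$$F_p^{ab}(x)=\sum_{z\in V_p}w(x,x_z)y_z^{ab},\qquad y_t^{ab}=\operatorname{sgn}\big(F_p^{ab}(x_t)+e_0(t)\big)\quad(t\in V_{p+1}).\tag{5}$$
Each round and each pair uses a fresh run of Algorithm 1 with $H_0=V_{p+1}$. The votes of round $J$ are called *final*. They are used only to form active sets.

**Algorithm 2** P-IVG, for user $t$ in epoch $j$

1. If the guard fires now or has fired, recommend video 1 and skip the other steps.
2. If $j=1$ or epoch $j-1$ is idle, let $\mathcal K_t$ contain all videos. Otherwise compute the final votes of $t$ from epoch $j-1$, and let $\mathcal K_t$ contain those $b$ with $y_t^{ab}=-1$ for all $a\ne b$. If there is no such $b$, use all videos.
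3. Recommend a uniform $a_t\in\mathcal K_t$ and observe $f_t(a_t)$.
4. If epoch $j$ is working and $t$ is a voter, store the votes given by (4) or (5).

The algorithm uses contexts only through pairwise distances and runs in polynomial time.

The noise is shaped by the following observation. A voter moves $F_p$ by a Lipschitz bump, which differs from its average at radius $r$ by only $r/\ell$. So the layer at radius $r$ needs noise proportional to $r$. The large noise of the coarse layers is averaged over many helpers before it reaches anyone.

### B. Algorithm Analysis

In a working epoch, the definitions and $s\ge2$ give
$$nr_1^s\ge\lambda^4/\varepsilon,\qquad\nu\ell^{2\alpha}\ge\lambda^6,\qquad\varepsilon\nu\ell^\alpha\ge\lambda^6,\qquad\varepsilon\ell\sqrt\nu\ge\lambda^6\bar h_n.\tag{6}$$
Since $r_1\le2\lambda^2\bar h_n$, the last inequality yields $\tau_1/\tau_0\le2/\lambda$. Hence, for $1\le k\le m$,
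$$\tau_1\le\tau_0,\qquad\tau_k\le2\tau_{k-1},\qquad\kappa\le\mu_k\le\nu(r_k/\ell)^2.\tag{7}$$

Every row of $A_kA_{k+1}\cdots A_{k'}$ has entries in $[0,1/\mu_{k'}]$ and sum at most one. Its squared norm is therefore at most $1/\mu_{k'}$. Also $\tau_k^2/\mu_k$ is proportional to $r_k^{2-s}$, which is nonincreasing in $k$. So on every input and at every point $x$,
$$\operatorname{Var}\,(A_ke_k)(x)\le\sum_{k'=k}^m\frac{\tau_{k'}^2}{\mu_{k'}}\le\frac{\lambda\tau_k^2}{\mu_k}.\tag{8}$$

**Lemma 2.** *(a) Changing one user changes $q_t$ by at most one.*

*(b) Suppose $q_t\le\kappa$. Fix a working epoch and count only users up to time $t$. For every $x\in\mathcal X$ and $r\ge r_1$, each batch of this epoch or the next has at most $Cnr^s$ users in $B(x,r)$. If $H_k$ is complete and $k\le m$, all but at most $\kappa$ users $z$ have $|N_k(x_z)|\ge\mu_k$.*

*(c) Under (3), with probability at least $1-1/T$, we have $q_t=0$ for all $t$.*

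*Proof.* (a) Each count of an unchanged user moves by at most one. Such a user who was $q$-typical is now $(q+1)$-typical. Only the changed user can add to the exceptions.

(b) If $B(x,r)$ contains no $q_t$-typical user, it contains at most $\kappa\le nr^s$ users. Otherwise it lies in a ball around a typical user whose radius is a power of two in $[2r,4r)$. If that radius is at most one, typicality gives the bound. If it exceeds one, the bound is trivial. Finally, a typical user has $|N_k(x_z)|\ge2\mu_k-\kappa\ge\mu_k$.

(c) Given $x_z$, each count is binomial, apart from $z$ itself. Its success probability obeys (3), and $nr^s\ge\lambda^4$. By Chernoff's bound, each condition with $q=0$ fails with probability at most $e^{-c\lambda^4}$. Take a union bound over users, batches and radii. ∎

Except with probability $(T+1)e^{-\lambda/32}\le\delta/(2T)$, all Laplace variables of the guard are smaller than $\kappa/4$ in absolute value. On that event the guard does not fire when $q_t=0$, and it lets user $t$ through only if $q_t\le\kappa$.

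#### 1) Regret Bound

We fix contexts in $\mathcal S$ with $q_T=0$ and analyze the algorithm without its guard. The first step shows that voting turns a small bias into near certainty.

**Lemma 3.** *Fix a working epoch, a pair $(a,b)$ and a user $t\in V_{J+1}$. Condition on the active sets of the users in $V_1$, and put $\beta=\ell^\alpha/(K+2)$. Suppose $\mathbb Ey_z^{ab}\ge\beta$ for every $z\in V_1$ within distance $J\ell$ of $x_t$. Then the final vote of $t$ is $+1$, except with probability $3JTe^{-\lambda/2}$. The same holds with signs reversed.*

*Proof.* We drop the superscript $ab$. Let $W_p(x)=\sum_{z\in V_p}w(x,x_z)$. Typicality at radii $\ell/2$ and $\ell$ gives $c\nu\le W_p(x)\le C\nu$ at every user's context $x$, for $p\le J$.

Let $\beta_p=\min\{2^{p-2}\beta,1/4\}$. We show by induction that
$$F_p(x)\ge\beta_pW_p(x)\quad\text{at all user contexts $x$ within $(J-p)\ell$ of $x_t$,}\tag{9}$$
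where each step fails with probability at most $2Te^{-\lambda/2}$. We will use that, by (6),
$$C\big(\sqrt{\lambda\nu}+\lambda^{7/2}/\varepsilon\big)\le C\lambda^{-5/2}\nu\ell^\alpha\le\beta_1W_p(x).\tag{10}$$

The first votes are independent, and $\mathbb EF_1(x)\ge2\beta_1W_1(x)$. By Hoeffding's inequality, $F_1(x)$ falls more than $C\sqrt{\lambda\nu}$ below its mean with probability at most $e^{-\lambda/2}$. This proves (9) for $p=1$.

Now condition on votes of $V_p$ that satisfy (9), with $p<J$. Take a user context $x$ within $(J-p-1)\ell$ of $x_t$.

*The mean.* Let $\Lambda(v)=\mathbb E\operatorname{sgn}(v+g)$ for a standard normal $g$. Then $0\le\Lambda'\le1$, and $\Lambda(v)\ge\min\{v,1\}/2$ for $v\ge0$. By (7) and (8), $e_0(z)$ is a centered Gaussian of variance at most $2\tau_0^2$. Every $z\in V_{p+1}$ with $w(x,x_z)>0$ has $F_p(x_z)\ge c\beta_p\nu$. Therefore
$$\mathbb Ey_z\ge\Lambda(c\lambda\beta_p)\ge\min\{4\beta_p,1/2\}=2\beta_{p+1},$$
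and $\mathbb EF_{p+1}(x)\ge2\beta_{p+1}W_{p+1}(x)$.

*The fluctuation.* Write $Q_k=A_1\cdots A_k$, with rows indexed by $V_{p+1}$. Given $g_1,\dots,g_m$, the votes are independent, and the conditional mean of $F_{p+1}(x)$ is
$$\Gamma=\sum_{z\in V_{p+1}}w(x,x_z)\,\Lambda\Big(\frac{F_p(x_z)+\sum_{k\ge1}\tau_k(Q_kg_k)(z)}{\tau_0}\Big).$$
Hoeffding's inequality gives $F_{p+1}(x)\ge\Gamma-C\sqrt{\lambda\nu}$, except with probability $e^{-\lambda/2}$.

The entries of $Q_k$ are at most $1/\mu_k$ and vanish beyond distance $2r_k$. By Lemma 2(b), its column sums are at most $C$. Its row sums are at most one, so its operator norm is at most $C$. Hence $\Gamma$ is a Lipschitz function of $(g_1,\dots,g_m)$, with constant at most
$$\frac{C\sqrt\nu}{\tau_0}\Big(\sum_{k\ge1}\tau_k^2\Big)^{1/2}\le\frac{C\lambda^3}\varepsilon.$$
Gaussian concentration gives $\Gamma\ge\mathbb E\Gamma-C\lambda^{7/2}/\varepsilon$, except with probability $e^{-\lambda/2}$. Together with (10), this proves (9) for $p+1$.

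Finally, $\beta\ge1/T$, so $\beta_J=1/4$ and $F_J(x_t)\ge c\nu=c\lambda\tau_0$. The last noise reverses this sign with probability at most $e^{-c\lambda^2}\le e^{-\lambda/2}$. The case of reversed signs is symmetric. ∎

**Theorem 3.** *There is a constant $C$ such that, in every metric space and under (2) and (3), P-IVG satisfies*
$$R(T)\le C\ln^6(2T/\delta)\;T\min\{1,\psi(T,\bar h_T)\}^\alpha.$$

*Proof.* We show by induction on $j$ that every user $t$ of epoch $j+1$ has
$$\{b:\Delta_b(x_t)\le\eta_j\}\ \subseteq\ \mathcal K_t\ \subseteq\ \{b:\Delta_b(x_t)\le\eta_j+4\omega_j\}.\tag{11}$$
This is trivial if epoch $j$ is idle. Suppose it is working, and take $z\in V_1$ within $J\ell$ of $x_t$. By (2), each difference $u_a-u_b$, and hence each gap, changes by at most $\omega_j$ between $x_t$ and $x_z$.

The set $\mathcal K_z$ contains every video whose gap at $x_z$ is at most $\eta_j+\omega_j$. For $j=1$ it contains all videos. For $j>1$, use the induction hypothesis and $\eta_{j-1}\ge\eta_j+\omega_j$.

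**Case 1:** $\Delta_b(x_t)\le\eta_j$. Then $b\in\mathcal K_z$, and $\mathbb E\hat u_a\le u_a(x_z)$ for every $a$. The numerator of (4) has mean at most $\Delta_b(x_z)-\eta_j-2\omega_j\le-\omega_j$. Since $\omega_j\ge\ell^\alpha$, Lemma 3 makes every final vote $y_t^{ab}$ equal to $-1$. So $b$ is kept.

**Case 2:** $\Delta_b(x_t)>\eta_j+4\omega_j$. Let $a$ be optimal at $x_t$, so $a\in\mathcal K_z$. If $b\in\mathcal K_z$, the numerator has mean at least $\omega_j$. If $b\notin\mathcal K_z$, its mean is at least $1-\eta_j-2\omega_j\ge\omega_j$. By Lemma 3, $b$ is removed.

The total failure probability is at most $3JT^2K^2e^{-\lambda/2}\le1/T$. Atypical contexts and a firing guard each add at most $1/T$. Epoch $j+1$ has at most $4J2^j$ users, so
$$R(T)\le3+4J+\sum_j4J2^j(J+4)\omega_j\le C\lambda^6\sum_{n=2^j\le T}n\,\psi(n,\bar h_n)^\alpha.$$
Every term of $\psi(n,\bar h_n)$ decays in $n$ with exponent at most $1/s\le1/2$. Thus $\psi(n,\bar h_n)\le\sqrt{T/n}\,\psi(T,\bar h_T)$, and the last sum is at most $CT\psi(T,\bar h_T)^\alpha$. Also $R(T)\le T$. ∎

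#### 2) Differential Privacy

**Theorem 4.** *P-IVG is $(\varepsilon,\delta)$-JDP.*

*Proof.* Fix two inputs that differ at user $i$, and mark the second with primes. Let $\mathcal M_t$ run the unguarded algorithm on the first $t$ users and give video 1 to the rest.

We claim that if $q_t\le\kappa$ on the first input, then the two laws of $(a_z)_{z\ne i}$ under $\mathcal M_t$ are $(\varepsilon/2,\delta/2)$-close.

The claim suffices. Let $t^*$ be the number of users that the guard lets through, and put $q_0=0$. The variable $t^*$ is independent of the remaining randomness. It is $(\varepsilon/2,0)$-private by Theorem 1 and Lemma 2(a). So, for any event $E$ on the other users' recommendations,
$$\mathbb P(E)\le\frac\delta2+\sum_{t:\,q_t\le\kappa}\mathbb P(t^*=t)\Big(e^{\varepsilon/2}\,\mathbb P'(\mathcal M_t\in E)+\frac\delta2\Big)\le e^\varepsilon\,\mathbb P'(E)+\delta.$$

To prove the claim, restrict all sets to the first $t$ users. User $i$ affects others only as a voter, or as a member of some $H_k$ with $1\le k\le m$, in a working epoch. We may assume the helper batches of that epoch are complete, since otherwise its noise is never used. Each layer $H_0,\dots,H_m$ of Algorithm 1 consists of at most $2J$ batches. By Lemma 2(b), it has at most $C\lambda nr^s$ users in any ball of radius $r\ge r_1$.

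**Case 1: $i$ is a voter in $V_p$.** Condition on all randomness except the Gaussians of round $p$. The other votes in $V_p$ are then the same on both inputs. For each pair of videos,
$$v=F_p-F_p'=y_i\,w(\cdot,x_i)-y_i'\,w(\cdot,x_i')$$
is bounded by 2 and is $(2/\ell)$-Lipschitz.

Shift $g_m$ by $v/\tau_m$, and shift each $g_{k-1}$ by $(v-A_kv)/\tau_{k-1}$, where $v$ is evaluated at the relevant users. By downward induction, this adds $v$ to every $e_k$, including $e_0$. So the second input with shifted Gaussians produces the same round-$p$ votes as the first input with the original ones.

We bound the size of the shift. The function $v-A_kv$ vanishes outside the balls of radius $2\ell$ around $x_i$ and $x_i'$. It is at most $2r_k/\ell$ in absolute value wherever $|N_k|\ge\mu_k$, because $A_k$ is a true average there. At the remaining users, of whom there are at most $\kappa$, it is at most 4. By (7),
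$$\frac{\|v-A_kv\|_2^2}{\tau_{k-1}^2}\le\frac{C\lambda\nu(r_k/\ell)^2+16\kappa}{\tau_k^2/4}\le\frac{C\varepsilon^2}{\lambda^3}.$$
The shift of $g_m$ obeys the same bound. Summed over layers and pairs, the squared norm is at most $C\varepsilon^2/\lambda^2$. Lemma 1(a) gives $(C\varepsilon/\sqrt\lambda,e^{-\lambda/2})$-closeness. The other users' recommendations follow by post-processing.

**Case 2: $i$ is a helper in $H_k$.** There are at most $JK^2$ runs of Algorithm 1 in the epoch. In each run, condition on $g_{k+1},\dots,g_m$ and on $g_k(z)$ for $z\ne i$. The variable $g_k(i)$ stays hidden. User $i$ now affects others only through the vectors $e_{k-1}$.

Consider one run. For $z\in H_{k-1}$, let $M_z$ be the value of $(A_ke_k)(x_z)$ computed with $i$ deleted from $H_k$. It is the same on both inputs. Write $e_k(i)=\bar e+\tau_kg_k(i)$, where $\bar e=(A_{k+1}e_{k+1})(x_i)$, or $\bar e=0$ if $k=m$.

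Restoring $i$ raises a denominator by at most one. Hence, for some $\vartheta_z\in[0,1]$ determined by the contexts,
$$e_{k-1}(z)=M_z+\gamma_z\big(\bar e-\vartheta_zM_z+\tau_kg_k(i)\big)+\tau_{k-1}g_{k-1}(z),\qquad\gamma_z=\frac{\mathbf 1\{i\in N_k(x_z)\}}{\max\{|N_k(x_z)|,\mu_k\}}.$$
The count bound gives $\|\gamma\|_2^2\le C\lambda/\mu_k$.

Inequality (8) also holds with $i$ deleted. So, except with probability $CJTe^{-\lambda/2}$ over the conditioned variables, all of $|M_z|,|\bar e|,|\bar e'|$ in all runs are at most $\lambda\tau_k/\sqrt{\mu_k}$. On this event, $(e_{k-1}-M)/\tau_{k-1}$ has law $N(b_1,I+b_2b_2^\top)$, where by (7)
$$\|b_1\|_2\le C\lambda^{3/2}/\mu_k,\qquad\|b_2\|_2^2\le C\lambda/\mu_k.$$

By Lemma 1 and (6), this law is $(C\varepsilon/\lambda^2,Ce^{-\lambda/2})$-close to $N(0,I)$. The same holds on the second input. The runs are conditionally independent. Chaining, taking products and adding the exceptional event gives $(C\varepsilon/\lambda,CJTe^{-\lambda/2})$-closeness.

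In both cases the claim follows when $C_*$ is large. ∎

Case 2 is where hiding $g_k(i)$ matters. If it were revealed, a helper would lose privacy of order $\mu_k^{-1/2}$ rather than $\mu_k^{-1}$, and crowds of size $1/\varepsilon$ would not suffice.

## VI. The Geometric Price of Differential Privacy

We now show that each term of (1) is necessary.

**Theorem 5.** *Let $0<h\le1$ and $\delta\le\varepsilon/\sqrt T$. For all sufficiently large $d$, every $(\varepsilon,\delta)$-JDP algorithm on $([0,1]^d,\|\cdot\|_\infty)$ has an instance satisfying (2) and (3) with*
$$R(T)\ge c\,T\min\{1,\psi(T,h)\}^\alpha.$$

The theorem follows from the next two lemmas, which share its hypotheses. In both, rewards are Bernoulli and every video except the first has mean $1/2$. Lemma 4 is a standard two-point argument, included for completeness.

**Lemma 4.** *The bound of Theorem 5 holds with $\psi$ replaced by the maximum of its first three terms.*

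*Proof.* Let $P$ be uniform on a fine grid in $[0,1]$. Give distinct points the distance $\min\{1,|x-x'|^{1/s}+h/2\}$. This space satisfies (3) and embeds in the cube.

First give the grid points independent means $u_1=1/2\pm h^\alpha/4$. These obey (2). On a fine enough grid, all $T$ contexts are distinct with probability at least $1/2$. Each sign is then unpredictable, so the average regret is at least $cTh^\alpha$.

Next split $[0,1]$ into $S$ equal intervals $I$ with independent random signs $\zeta_I$. On $I$, put
$$u_1(x)=\tfrac12+\tfrac14\zeta_I\operatorname{dist}(x,\partial I)^{\alpha/s},$$
where dist is the usual distance on the line. This obeys (2). With $\eta=S^{-\alpha/s}$, the deviation from $1/2$ is at most $\eta/4$. It is at least $\eta/8$ on the middle half of $I$.

Condition on $x_t\in I$ and on the other signs, and flip $\zeta_I$. The earlier data change by at most $CT\eta^2/S$ in relative entropy. They can also be coupled so that at most $T\eta/(2S)$ users change in expectation. By JDP, each changed user moves the law of $a_t$ by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. So that law moves by at most
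$$\min\{C\eta\sqrt{T/S},\ \varepsilon\eta T/S\}.$$
This is at most $1/2$ for $S=\lceil C\min\{T^{s/(s+2\alpha)},(\varepsilon T)^{s/(s+\alpha)}\}\rceil$ with $C$ large. The recommendation is then wrong with probability at least $1/4$, and $R(T)\ge cT\eta$. ∎

**Lemma 5.** *Let $\ell=\min\big\{1,\big(h^2/(400^2\varepsilon^2T)\big)^{1/(s+2)}\big\}$. Then some instance has $R(T)\ge T\ell^\alpha/32$.*

*Proof.* We hide each user's taste in noisy distances to the other users. An algorithm that reads the tastes must then correlate with the noise.

**Step 1: A random population.** A *type* is a pair $(\theta,\phi)\in[0,1]^2$. On types define
$$\rho_0=\max\{\ell|\theta-\theta'|,\ G(|\phi-\phi'|)\},\qquad G(v)=\min\{v^{1/s},(v/\ell)^{1/(s-1)}\}.$$
The function $G$ is concave and increasing with $G(0)=0$, so $\rho_0$ is a metric. Its ball of radius $r\le1$ is the rectangle
$$|\theta-\theta'|\le r/\ell,\qquad|\phi-\phi'|\le\max\{r^s,\ell r^{s-1}\},$$
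whose area inside the square lies in $[r^s,4r^s]$. When $|\phi-\phi'|>\ell^s$, the distance does not depend on $\theta$ or $\theta'$.

Draw $N$ members with independent uniform types. For each pair, put $v=8\rho_0/h$ and round $v$ independently to an integer $k$ with $|k-v|<1$, chosen with probability $\cos^2(\pi(k-v)/2)$. These probabilities sum to one. Their Fisher information in $v$ is at most $\pi^2$. Define the distance of the pair as
$$\rho=\min\{1,(k+3)h/8\}.$$
Before truncation at one, $\rho$ lies between $\rho_0+h/4$ and $\rho_0+h/2$. So the triangle inequality holds for every outcome.

Let $P$ be uniform on the members. For $r\ge h$, a $\rho$-ball of radius $r$ lies between the $\rho_0$-balls of radii $r/2$ and $r$. By the uniform law of large numbers for rectangles, (3) holds with probability $1-o(1)$ as $N\to\infty$.

Put $u_1=\frac12+\ell^\alpha(\theta-\frac12)$. This obeys (2), since $\rho\ge\ell|\theta-\theta'|$.

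**Step 2: Only distances are visible.** There are finitely many possible population metrics. Let $Y$ be their disjoint union, with distance one between components. Take $Y^*$ from Theorem 2, truncate its metric at one, and embed it in the cube. Place the population at its copy in $Y$ and move it by a uniformly random isometry of $Y^*$.

With probability $1-o(1)$, the $T$ users are distinct members. Condition on this event, which leaves their types and roundings distributed as in Step 1. Let $D$ be their distance matrix.

By Theorem 2, two tuples of $Y$ with the same distance matrix lie in one orbit. So, given types, roundings and rewards, the law of the contexts of any subset of users depends only on the corresponding submatrix of $D$. This has two consequences.

(i) The conditional law of $a_t$ depends only on the distances among users $1,\dots,t$ and on $f_1,\dots,f_{t-1}$.

(ii) Suppose $D,D'$ differ only in row and column $i$, and the rewards are the same. Then the contexts can be coupled to differ only at user $i$. Hence the two laws of $(a_t)_{t\ne i}$ are $(\varepsilon,\delta)$-close.

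**Step 3: Low regret forces correlation.** Let $\chi_t=\mathbf 1\{a_t=1\}$. The expected regret of user $t$ is
$$\ell^\alpha\Big(\tfrac18-\mathbb E\big[\chi_t(\theta_t-\tfrac12)\big]\Big).\tag{12}$$

For $i<t$, let $U_{ti}$ be the derivative in $\theta_t$ of the log-probability of the rounding of the pair $\{t,i\}$. It exists almost surely. Given the types, these scores are independent and centered, and
$$\mathbb E[U_{ti}^2\mid\text{types}]\le(8\pi\ell/h)^2\,\mathbf 1\{|\phi_t-\phi_i|\le\ell^s\}.\tag{13}$$

By (i), $\mathbb E[\chi_t\mid\text{types}]$ depends on $\theta_t$ only through these rounding probabilities. It is thus Lipschitz in $\theta_t$, with derivative $\sum_{i<t}\mathbb E[\chi_tU_{ti}\mid\text{types}]$ almost everywhere. Put $b_t=\theta_t(1-\theta_t)/2\le1/8$. Integrating by parts in $\theta_t$ and summing over $t$ gives
$$\sum_t\mathbb E\big[\chi_t(\theta_t-\tfrac12)\big]=\sum_i\mathbb EX_i,\qquad X_i=\sum_{t>i}b_t\chi_tU_{ti}.\tag{14}$$

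**Step 4: Privacy limits correlation.** Fix $i$. Redraw all roundings that involve user $i$, keeping the types and rewards, and run the algorithm on the new matrix. Define $X_i'$ as in (14), with the new recommendations and the *original* scores.

Given the types, the original scores $(U_{ti})_{t>i}$ are independent of the new recommendations. Put $\nu=T\ell^s$. The indicator in (13) has mean at most $2\ell^s$, so
$$\mathbb EX_i'=0,\qquad\mathbb E|X_i'|\le(\pi\ell/h)\sqrt{2\nu}.$$
Both $|X_i|$ and $|X_i'|$ are at most $M=\frac18\sum_{t>i}|U_{ti}|$, and $\mathbb EM\le2\nu\pi\ell/h$.

Condition on the types, the rewards and both sets of roundings. Then $X_i$ and $X_i'$ are the same function of the other users' recommendations in the two runs. Apply (ii) to the positive and negative tails of this function, integrate, and remove the conditioning:
$$\mathbb EX_i\le\mathbb EX_i'+(e^\varepsilon-1)\mathbb E|X_i'|+2\delta\,\mathbb EM\le\frac{\pi\ell}h\big(3\varepsilon\sqrt\nu+4\delta\nu\big).$$
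We have $\delta\sqrt\nu\le\varepsilon$ and $\varepsilon\sqrt\nu\,\ell/h\le1/400$. So $\mathbb EX_i\le7\pi/400<1/16$.

By (12) and (14), the regret averaged over the construction is at least $T\ell^\alpha/16$. Repeated members and populations that violate (3) reduce this by $o(1)$ as $N\to\infty$, uniformly over algorithms. For large $N$, some valid instance therefore has regret at least $T\ell^\alpha/32$. ∎

## VII. Results and Analysis

Our results are theoretical, and we report no experiments. Let $R^*$ be the supremum over $d$ of the minimax $(\varepsilon,\delta)$-JDP regret on $([0,1]^d,\|\cdot\|_\infty)$ under (2) and (3).

**Corollary 1.** *Let $0<h\le1$ and $\delta\le\varepsilon/\sqrt T$. Suppose that $h\ge(\varepsilon T)^{-1/s}$, or that $\varepsilon T\ge\varepsilon^{-s(s+\alpha)/(\alpha(s+2))}$. Then*
$$c\,T\min\{1,\psi(T,h)\}^\alpha\ \le\ R^*\ \le\ C\ln^6(2T/\delta)\,T\min\{1,\psi(T,h)\}^\alpha.$$

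*Proof.* Apply Theorems 3–5. If $h\ge(\varepsilon T)^{-1/s}$, then $\bar h_T=h$. Otherwise the last two terms of $\psi(T,\bar h_T)$ are at most $(\varepsilon T)^{-1/s}\varepsilon^{-1/(s+2)}$. Under the second condition, this is at most $(\varepsilon T)^{-1/(s+\alpha)}$. ∎

For comparison, suppose $\mathcal S$ is known. For $r\ge2h$, the vendor can split it into $S=O(r^{-s})$ cells of diameter $O(r)$. With $S$ known contexts and fixed $K$, the jointly private regret is $\tilde O(\sqrt{ST}+S/\varepsilon)$ [7, Theorem 16]. Adding the bias $O(Tr^\alpha)$ and optimizing $r$ gives the first three terms of (1). Table II shows the difference.

**Table II. Minimax regret up to logarithms, for $\alpha=1$ and $s=2$**

| $\varepsilon$ | $h$ | No privacy | Private, known support | Private, unknown support |
|---|---|---|---|---|
| $T^{-1/4}$ | $T^{-1/4}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ |
| $T^{-1/2}$ | $T^{-1/4}$ | $T^{3/4}$ | $T^{5/6}$ | $T^{7/8}$ |
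| $T^{-1/2}$ | $T^{-1/6}$ | $T^{5/6}$ | $T^{5/6}$ | $T^{11/12}$ |
| $T^{-2/3}$ | $T^{-1/6}$ | $T^{5/6}$ | $T^{8/9}$ | $T$ |

In the third row, privacy alone is free and an unknown support alone is free, but together they cost a power of $T$. In general, (1) shows that the average regret reaches its floor $h^\alpha$, up to logarithms, exactly when the crowd size $Th^s$ reaches $h^{-2\alpha}+\varepsilon^{-2}$.

For moderate privacy the answer is positive. If $\varepsilon\ge T^{-\alpha/(s+2\alpha)}$, then $\psi(T,\bar h_T)=\max\{T^{-1/(s+2\alpha)},h\}$. So P-IVG attains the nonprivate rate, up to logarithms, in every metric space and for every $h$, including $h=0$.

## VIII. Conclusion

A private recommender can exploit sparse contexts with no dependence on the ambient space. Iterated voting replaces the partition, and the users supply the correlated noise that hides one another. Not knowing where the users lie adds the term $T(h^2/(\varepsilon^2T))^{\alpha/(s+2)}$ to the regret, and no dimension-free guarantee can avoid it.

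Several points remain open. Our bounds need not match when both conditions of Corollary 1 fail. The dimension needed in Theorem 5 comes from Theorem 2 and may be very large, and the theorem makes no claim about the Euclidean norm. We have not optimized the logarithms or the dependence on $K$, and we do not treat $s<2$ or $\delta=0$.
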